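# Tight bounds for Differentially Private Fermat Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private ERM with the loss $\|\theta-d\|$, whose minimizer is the Fermat point (geometric median) of the data. Such losses have been proposed as hardest instances of private convex ERM, and we ask how hard they really are. For $n$ points in the Euclidean unit ball of $\mathbb R^p$, the optimal excess loss is $\Theta\big(\frac1{n\epsilon}+\frac{p^2}{n^2\epsilon^2}\big)$ under pure DP. It is $\Theta\big(\frac1{n\epsilon}+\frac{p\log(1/\delta)}{n^2\epsilon^2}\big)$ under approximate DP with $e^{-p}\le\delta\le(4n)^{-2}$. Both rates are capped at a constant. The dimension thus enters only through the square of the previously known rate. As a consequence, the leading term in the sample complexity of a private $(1+\alpha)$-approximate geometric median drops from $\sqrt p/(\alpha\epsilon)$ to $\sqrt{p/\alpha}/\epsilon+1/(\alpha\epsilon)$, which is optimal.

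We also find the exact rate for every $\ell_q$ norm under pure DP, and for $1<q\le2$ under approximate DP. It is governed by the modulus of smoothness of the dual norm.

## 1 Introduction

Empirical risk minimization (ERM) under differential privacy (DP) is well understood for the class of all Lipschitz convex losses. Over a Euclidean unit ball, the optimal excess loss has order $p/(n\epsilon)$ for pure DP and, up to logarithms, $\sqrt p/(n\epsilon)$ for approximate DP (Bassily et al., 2014). The lower bounds use linear losses, which have no unconstrained minimizer. For the unconstrained case, the manuscript *Tight lower bounds for Differentially Private ERM* (Anonymous) replaces them by

$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\|\theta-d_i\|,\qquad\theta\in\mathbb R^p,$$

with the $\ell_1$ norm for approximate DP and the $\ell_2$ norm for pure DP. Each is offered as a loss that is as hard as the whole class. This raises a question: *does the choice of norm matter, and what does privacy cost for a given norm?*

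The literature suggests that the Euclidean loss is indeed that hard. Theorem 4.5 of Anonymous asserts a lower bound of $\Omega(p/(n\epsilon))$ for it. The best algorithms for the private geometric median (Haghifam et al., 2024; Kumar et al., 2025) adapt to the scale of the data but keep the generic rate. We show that the norm matters, and that the Euclidean loss is much easier than the whole class.

### 1.1 Our contributions

Throughout, $p\ge2$, $0<\epsilon\le1$ and $0\le\delta\le(4n)^{-2}$. Put

$$\eta=\frac{\sqrt{p\,\min\{p,\log(1/\delta)\}}}{n\epsilon},\qquad R_q(\tau)=\begin{cases}\min\{\tau,\ \tau^2/(q-1)\},&1\le q\le2,\\ \tau^{q/(q-1)},&2\le q\le\infty.\end{cases}$$

Thus $\eta=p/(n\epsilon)$ when $\delta=0$, and $R_1(\tau)=R_\infty(\tau)=\tau$. For the $\ell_q$ loss with data in the unit $\ell_q$ ball, we prove that the minimax expected excess loss is

$$\Theta\Big(\min\Big\{1,\ \frac1{n\epsilon}+R_q(\eta)\Big\}\Big)\tag{1}$$

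in the following cases.

- **Approximate DP, $1<q\le2$.** The constant in the upper bound depends only on $q$. This follows from Theorems 3.6 and 3.9, with Theorem 4.2 giving the upper bound when $\log(1/\delta)>p$.
- **Pure DP, $1\le q\le\infty$.** All constants are universal, and the upper bound extends to every norm (Theorems 4.2 and 4.3).

For $q=2$ the rate becomes dimension-free once $n\epsilon\ge p^2$, or once $n\epsilon\ge p\log(1/\delta)$. A Fermat point in $\mathbb R^p$ then costs no more than a median on the line. In particular, Theorem 4.5 of Anonymous is false as stated (Remark 4.4). For small $\eta$, the term $R_q(\eta)$ reaches the generic order $\eta$ only when $q-1=O(\eta)$ or $q=\Omega(\log(1/\eta))$.

### 1.2 Our techniques

#### 1.2.1 Upper bounds

The loss need not be strongly convex, since it is constant between two equal point masses. However, it can be nearly flat along a segment only if most of the data lie near the line through that segment, with many points on each side. The farthest pair in a small random sample then reveals the direction of that line, whatever the scale of the data. We call this direction an *axis*.

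Our algorithm estimates the axis to constant accuracy and cuts the space into parallel slices transversal to it. Choosing a slice is a one-dimensional convex problem and costs $O(1/(n\epsilon))$. Inside each slice the loss satisfies a growth condition, so the remaining $p-1$ dimensions cost only $R_q(\eta)$.

#### 1.2.2 Lower bounds

We place most points at two opposite unit vectors, as in the auxiliary dimension construction of Anonymous. The remaining points encode a fingerprinting instance. Because its column means are biased, the optimum improves on the origin by $\Omega(R_q(\eta))$. A duality argument shows that any output with a comparable improvement correlates with the encoded rows after clipping, and privacy forbids this.

### 1.3 Additive and multiplicative error

Our upper bounds need only $3/4$ of the points to lie in the unit ball. They therefore combine with the warm start of Haghifam et al. (2024) to give multiplicative guarantees. That paper and Kumar et al. (2025) obtain a $(1+\alpha)$-approximation from $\tilde O(\sqrt p/(\alpha\epsilon))$ samples. The latter describes this number as optimal, but the lower bound it cites concerns constant $\alpha$. Corollary 3.10 gives the true dependence on $\alpha$. At $\alpha=1/p$, for example, $\tilde O(p/\epsilon)$ samples suffice in place of $\tilde O(p^{3/2}/\epsilon)$.

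### 1.4 Related work

| Article | Loss | Pure DP | Approximate DP |
|---|---|---|---|
| Bassily et al. (2014) | general | $\Theta(\frac p{n\epsilon})$ | $\tilde\Theta(\frac{\sqrt p}{n\epsilon})$ |
| Haghifam et al. (2024) | $\ell_2$ | $\tilde O(\frac p{n\epsilon})$ | $\tilde O(\frac{\sqrt p}{n\epsilon})$ |
| Kumar et al. (2025) | $\ell_2$ | N/A | $\tilde O(\frac{\sqrt p}{n\epsilon})$ |
| This paper | $\ell_2$ | $\Theta(\frac1{n\epsilon}+\frac{p^2}{n^2\epsilon^2})$ | $\Theta(\frac1{n\epsilon}+\frac{p\log(1/\delta)}{n^2\epsilon^2})$ |

*Table 1: Excess loss at unit scale, when it is below 1. The last column assumes $\log(1/\delta)\le p$.*

For other norms, the best previous bounds we know are those for general Lipschitz losses (Asi et al., 2021a; Gopi et al., 2023).

Several of our ingredients come from earlier work. Cohen et al. (2016) observed that a smoothed Euclidean Fermat loss has at most one bad Hessian direction at each point, and their non-private algorithm searches along it. Our axis is a global counterpart that works in any norm and can be estimated privately.

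Private optimization over shrinking balls is due to Feldman et al. (2020). Asi et al. (2021b) used it under growth conditions, and proved lower bounds by tilting uniformly convex functions. Their growth assumption fails for the Fermat loss on the whole space. Our fingerprinting lemma combines the identity of Dwork et al. (2015) and Bun et al. (2017) with the group privacy argument of Steinke and Ullman (2015).

### 1.5 Roadmap

Section 2 fixes notation. Section 3 develops the main reduction and treats approximate DP. Section 4 treats pure DP, and Section 5 concludes. The appendices contain background, the algorithm and all proofs.

## 2 Preliminary

Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with unit ball $B$ and dual norm $\|\cdot\|_*$. We write $L(\theta)=L(\theta;\mathcal D)$ and $q^*=q/(q-1)$. The *excess loss* of $\theta$ is $L(\theta)-\min_{\mathbb R^p}L$. We compare directions with the pseudometric $d_\pm(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

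**Definition 2.1 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for every event $O$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one point.

**Definition 2.2 (Concentrated dataset).** Data points in $B$ are *inliers*. A dataset is *concentrated* if it has at least $3n/4$ inliers.

For a concentrated dataset, the triangle inequality gives $L(\theta)-L(0)\ge\|\theta\|/2-2$. Hence all minimizers lie in $4B$.

**Definition 2.3 (Modulus of smoothness of the dual norm).**

$$\rho(\tau)=\sup\Big\{\tfrac12\big(\|\varphi+\tau\psi\|_*+\|\varphi-\tau\psi\|_*\big)-1:\ \|\varphi\|_*=\|\psi\|_*=1\Big\}.$$

The function $\rho$ is convex and nondecreasing, with $\rho(0)=0$. The following facts are classical (see Appendix A.1).

**Proposition 2.4.**

1. $\frac13\min\{\tau,\tau^2\}\le\rho(\tau)\le\tau$.
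2. $\rho(\lambda\tau)\le6\lambda^2\rho(\tau)$ for $\lambda\ge1$.
3. For the $\ell_q$ norm, $\rho(\tau)\le R_q(\tau)$.

## 3 Approximate DP

Lemmas 3.2, 3.4 and 3.7 hold for every norm and will be reused in Section 4.

### 3.1 Axis of a dataset

Fix the constants $k=70$, $\kappa=10^{-6}$, $\gamma=\kappa/140$ and $A=22/\gamma^2$.

**Definition 3.1 (Vote and axis).** For $I\in[n]^k$, take a farthest pair among the inliers in $d_{I_1},\dots,d_{I_k}$, breaking ties by position. The *vote* $u(I)$ is the difference of this pair, scaled to norm 1. If there are no two distinct inliers, $u(I)$ is a fixed unit vector. A unit vector $e$ is an *axis* of $\mathcal D$ if $d_\pm(u(I),e)\le\kappa$ for at least a $1-\kappa$ fraction of all $I$.

A dataset may have no axis. Any two axes are close to a common vote, so their $d_\pm$-distance is at most $2\kappa$. The next lemma says that axes are the only obstruction to growth.

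**Lemma 3.2 (Growth on slices).** *Let $\mathcal D$ be concentrated, and let $f$ be a linear functional whose kernel contains no axis. Let $K\subseteq5B$ be a compact convex set on which $f$ is constant, and let $\theta_K$ minimize $L$ on $K$. Then for all $\theta\in K$ and $\tau>0$,*

$$\tau\|\theta-\theta_K\|\le A\big(L(\theta)-L(\theta_K)+\rho(\tau)\big).$$

### 3.2 Upper bound

A *slice* is a set $K_t=\{\theta\in5B:f(\theta)=t\}$, where $\|f\|_*=1$ and $|t|\le4$. Algorithm 1 in Appendix B uses two subroutines.

**Definition 3.3 (Finder and solver).** Let $\nu>0$.

- A *$\nu$-finder* outputs a unit vector $v$. Except with probability $O(1/(n\epsilon)+\nu^2)$, every axis $e$ satisfies $d_\pm(v,e)<1$.
- A *$\nu$-solver* takes a slice $K$, a center $\theta_c\in K$, a radius $r>0$ and a budget share $w\in(0,1]$. It outputs $\theta\in K'=K\cap(\theta_c+rB)$ with $\big(\mathbb E(L(\theta)-\min_{K'}L)^3\big)^{1/3}\le\nu r/w$.

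The solver only has to achieve the generic rate for Lipschitz losses. The reduction improves that rate from $\nu$ to $\rho(\nu)$ with no logarithmic loss.

**Lemma 3.4 (Reduction).** *Given a $\nu$-finder and a $\nu$-solver, Algorithm 1 has expected excess loss $O(\min\{1,1/(n\epsilon)+\rho(\nu)\})$ on every concentrated dataset. Its Step 2 is $\epsilon/3$-DP.*

**Lemma 3.5.** *Let $1<q\le2$, $\delta>0$ and $\mu=\epsilon/(10\sqrt{\log(2/\delta)})$. For the $\ell_q$ norm and $\nu=C_q\sqrt p/(n\mu)$, there is a $\mu^2/2$-zCDP $\nu$-finder and a $w^2\mu^2/2$-zCDP $\nu$-solver.*

**Theorem 3.6 (Upper bound for approximate DP).** *Let $1<q\le2$ and $\delta>0$. For the $\ell_q$ loss, there is an $(\epsilon,\delta)$-DP algorithm on $(\mathbb R^p)^n$ whose expected excess loss on every concentrated dataset is*

$$O_q\Big(\min\Big\{1,\ \frac1{n\epsilon}+\frac{p\log(1/\delta)}{n^2\epsilon^2}\Big\}\Big).$$

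### 3.3 Lower bound

The first term of (1) is already present on a line.

**Lemma 3.7.** *For every norm and every $(\epsilon,\delta)$-DP algorithm, the expected excess loss on some dataset in $B^n$ is $\Omega(\min\{1,1/(n\epsilon)\})$.*

For the second term we use a fingerprinting lemma that also covers $\delta=0$.

**Lemma 3.8.** *Let $c=10^{-8}$ and $\Lambda=\min\{m,\log(1/\delta)\}$. Suppose $\Lambda\ge1/c$, $1\le N\le c\sqrt{m\Lambda}/\epsilon$ and $\delta\le N^{-2}$. There is a random dataset of $N$ rows in $\{\pm1\}^m$, with mean row $\bar\sigma$, such that $\mathbb E\|\bar\sigma\|_1\ge m/2$ and*

$$\mathbb E\langle M,\bar\sigma\rangle\le m/300$$

*for the output $M\in[-1,1]^m$ of every $(\epsilon,\delta)$-DP algorithm. If $\delta=0$, all rows are equal.*

**Theorem 3.9 (Lower bound for approximate DP).** *Let $1\le q\le2$. For the $\ell_q$ loss and every $(\epsilon,\delta)$-DP algorithm, the expected excess loss on some dataset in $B^n$ is $\Omega(\min\{1,1/(n\epsilon)+R_q(\eta)\})$, with a universal constant.*

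**Corollary 3.10 (Multiplicative approximation).** *Consider the $\ell_2$ loss with data in a known ball of radius $R$. Let $0<r\le R/2$, $0<\alpha<1$ and $\delta>0$. There is an $(\epsilon,\delta)$-DP algorithm with $\mathbb E L(\theta^{priv})\le(1+\alpha)\min L+\alpha r$ on every such dataset, provided*

$$n\ge\frac C\epsilon\Big(\frac1\alpha+\sqrt{\frac{p\log(1/\delta)}\alpha}+\sqrt{p\log(1/\delta)}\,\log\frac Rr\Big).$$

*If $\alpha$ is below a universal constant and $\log(1/\delta)\le p$, the first two terms are necessary up to a constant factor.*

## 4 Pure DP

### 4.1 Upper bound

The exponential mechanism supplies both subroutines in every norm.

**Lemma 4.1.** *For every norm and $\nu=Cp/(n\epsilon)$, there is an $\epsilon/3$-DP $\nu$-finder and a $w\epsilon/3$-DP $\nu$-solver.*

**Theorem 4.2 (Upper bound for pure DP).** *For every norm, there is an $\epsilon$-DP algorithm on $(\mathbb R^p)^n$ whose expected excess loss on every concentrated dataset is at most*

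$$C\min\Big\{1,\ \frac1{n\epsilon}+\rho\Big(\frac p{n\epsilon}\Big)\Big\},$$

*where $C$ is universal. For the $\ell_q$ norm, $\rho$ may be replaced by $R_q$.*

### 4.2 Lower bound

**Theorem 4.3 (Lower bound for pure DP).** *When $\delta=0$, the conclusion of Theorem 3.9 holds for all $1\le q\le\infty$.*

**Remark 4.4.** Take $q=2$ and $n\epsilon=p^2$. Theorem 4.2 gives expected excess loss $O(p^{-2})$ on all of $B^n$. Theorem 4.5 of Anonymous asserts excess loss $\Omega(p^{-1})$ with probability $1/2$ on some such dataset, so it cannot hold. The calculation in its Appendix C.7 bounds $L(\theta^{priv})$ from below but does not subtract $\min L$. The $\Omega(p/(n\epsilon))$ bound for the *class* of unconstrained Lipschitz losses remains true, and Lee et al. prove it with a different loss.

## 5 Conclusion

A private Fermat point pays the generic price of privacy in only one direction. The price in the other directions is set by the smoothness of the dual norm. This gives tight rates for all $\ell_q$ losses under pure DP, and for $1<q\le2$ under approximate DP. We have not determined the approximate-DP rate for $q>2$, or the best dependence on $q-1$ in Theorem 3.6. It is also open whether the new rate can be reached in the nearly linear time of Kumar et al. (2025).

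## A Additional background knowledge

### A.1 The modulus of smoothness

Part 1 of Proposition 2.4 follows from the triangle inequality and the Nordlander–Lindenstrauss bound $\rho(\tau)\ge\sqrt{1+\tau^2}-1$ (Lindenstrauss and Tzafriri, 1979, §1.e). Part 3 holds because the modulus of smoothness of $\ell_{q^*}$ is at most $\tau^{q^*}/q^*$ for $q^*\le2$, and at most $(q^*-1)\tau^2/2$ for $q^*\ge2$ (Ball et al., 1994).

Part 2 goes back to Figiel, and we include a proof. If $\lambda\tau\ge1/2$, then $\rho(\lambda\tau)\le\lambda\tau\le2\lambda^2\min\{\tau,\tau^2\}\le6\lambda^2\rho(\tau)$. Otherwise put $J=\lceil2\lambda\rceil\le3\lambda$, $s=\lambda\tau/J\le\tau/2$ and $g_j=\|\varphi+js\psi\|_*$. For $|j|\le J$ we have $g_j\ge1/2$, so convexity of $\rho$ gives

$$g_{j+1}+g_{j-1}-2g_j\le2g_j\rho(s/g_j)\le\rho(2s)\le\rho(\tau).$$

Summing with weights $J-|j|$ yields $g_J+g_{-J}-2\le J^2\rho(\tau)$, as required.

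### A.2 Properties of differential privacy

We use post-processing and basic composition freely. Group privacy says that datasets differing in $g$ points satisfy the DP inequality with parameters $(g\epsilon,ge^{g\epsilon}\delta)$.

**Proposition A.1 (Zero-concentrated DP; Bun and Steinke, 2016).** *Adding $\mathcal N(0,(s/\mu)^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $\mu^2/2$-zCDP. These parameters add under adaptive composition. A $\mu^2/2$-zCDP algorithm is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

**Proposition A.2 (Exponential mechanism).** *If $F(\cdot;\mathcal D)$ has sensitivity $s$, then sampling with density proportional to $e^{-\beta F}$ is $2\beta s$-DP. If $F$ is continuous and convex on an $m$-dimensional convex body, the sample satisfies $(\mathbb E(F-\min F)^3)^{1/3}=O(m/\beta)$.*

Privacy is due to McSherry and Talwar (2007). For utility, assume $\min F=F(\theta^\circ)=0$. Since $F((\theta+\theta^\circ)/2)\le F(\theta)/2$, a change of variables gives $\int e^{-\beta F/2}\le2^m\int e^{-\beta F}$. Hence $\mathbb Ee^{\beta F/2}\le2^m$, which implies the bound.

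## B The algorithm

**Algorithm 1 (Private Fermat point).**

1. Run the finder to get $v$. Choose $f$, depending only on $v$, with $\|f\|_*=f(v)=1$.
2. Let $\Phi(t)=\min_{\theta\in K_t}L(\theta)-L(0)$. Sample $t\in[-4,4]$ with density proportional to $\exp(-n\epsilon\Phi(t)/72)$.
3. For $j\ge0$, put $r_j=24A\,2^j\rho(\nu)/\nu$ and $w_j=1/((j+1)(j+2))$. Let $J$ be the first index with $r_J\ge10$, and set $\theta_{J+1}=tv$. For $j=J,\dots,0$, let $\theta_j$ be the solver's output on $K_t$ with center $\theta_{j+1}$, radius $r_j$ and share $w_j$.
4. Return $\theta^{priv}=\theta_0$.

Note that $\sum_jw_j\le1$.

With the subroutines of Lemma 3.5, the algorithm takes polynomially many steps, counting Gaussian samples, eigenvectors and mirror steps as exact operations. For Step 2, $\Phi$ is convex and bounded by 5 on $[-5,5]$, so it is 10-Lipschitz on $[-4,4]$. It can be replaced by a step function within $1/n$ of it, computed from $O(n)$ convex programs. The sensitivity is then at most $12/n$, and the density changes by a bounded factor, so the analysis is unaffected. We make no running time claim for the pure-DP version.

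## C Omitted proofs

### C.1 Proof of Lemma 3.2

If $\tau>1$, the left side is at most $10\tau\le30\rho(\tau)$. So assume $\tau\le1$ and $\theta\ne\theta_K$.

We first show that for all $x,h\in\mathbb R^p$,

$$G(x,h):=\tfrac12\big(\|x+h\|+\|x-h\|\big)-\|x\|\ \ge\ \tau\operatorname{dist}(h,\mathbb Rx)-\rho(\tau)\big(\|x\|+\|h\|\big).\tag{2}$$

This is clear for $x=0$. Otherwise choose unit functionals with $\varphi(x)=\|x\|$, $\psi(x)=0$ and $\psi(h)=\operatorname{dist}(h,\mathbb Rx)$. Write $\|\varphi\pm\tau\psi\|_*=1+\beta_\pm$. Evaluating at $x$ shows $\beta_\pm\ge0$, and by definition $\beta_++\beta_-\le2\rho(\tau)$. Moreover,

$$(1+\beta_\pm)\|x\pm h\|\ge(\varphi\pm\tau\psi)(x\pm h)=\|x\|\pm\varphi(h)+\tau\psi(h).$$

Adding these two inequalities proves (2).

Now set
$$\bar\theta=\frac{\theta+\theta_K}2,\quad h=\frac{\theta-\theta_K}2,\quad s=\|h\|,\quad e=\frac hs,\quad x_i=\bar\theta-d_i,\quad\Delta=L(\theta)-L(\theta_K).$$
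Call an inlier *skew* if $\operatorname{dist}(e,\mathbb Rx_i)>\gamma$.

**Case 1: $\Delta\ge2\gamma s$.** Then $\|\theta-\theta_K\|\le\Delta/\gamma$, and we are done.

**Case 2: at least $\gamma n$ inliers are skew.** Inliers satisfy $\|x_i\|+s\le11$. Since $L(\bar\theta)\ge L(\theta_K)$ and $G\ge0$, inequality (2) gives

$$\frac\Delta2\ge\frac1n\sum_iG(x_i,h)\ge\gamma\big(\tau\gamma s-11\rho(\tau)\big).$$

Rearranging proves the claim.

**Case 3: neither holds.** We show that $e$ is an axis. This contradicts $f(e)=0$.

For a non-skew inlier, some multiple of $x_i$ is within $\gamma$ of $e$. Normalizing that multiple gives a sign $\sigma_i$ with

$$\big\|x_i/\|x_i\|-\sigma_ie\big\|\le2\gamma.\tag{3}$$

For each $i\in[n]$, choose a unit functional $\varphi_i$ with $\varphi_i(x_i)=\|x_i\|$. Their average $\bar\varphi$ is a subgradient of $L$ at $\bar\theta$, so

$$0\le L(\bar\theta)-L(\theta_K)\le\bar\varphi(h)\le L(\theta)-L(\bar\theta)\le\Delta.$$

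Hence $|\bar\varphi(e)|\le2\gamma$. Let $a_\sigma n$ be the number of non-skew inliers of sign $\sigma$. By (3), each of them has $\sigma\varphi_i(e)\ge1-2\gamma$. Therefore

$$2\gamma\ge\sigma\bar\varphi(e)\ge(1-2\gamma)a_\sigma-(1-a_\sigma),$$

which gives $a_\sigma\le1/2+2\gamma$. Since $a_++a_-\ge3/4-\gamma$, both $a_+$ and $a_-$ are at least $1/5$.

Thus, with probability at least $1-k\gamma-2(4/5)^k\ge1-\kappa$, a uniform tuple $I$ contains both signs and no skew inlier. Fix such a tuple, and let $r$ be the largest $\|x_i\|$ among its inliers. By (3), the inlier attaining $r$ is at distance at least $(1-2\gamma)r$ from one of opposite sign. Also by (3), every difference of two inliers in the tuple is within $4\gamma r$ of $\mathbb Re$. Hence $\operatorname{dist}(u(I),\mathbb Re)\le5\gamma$, and so $d_\pm(u(I),e)\le10\gamma\le\kappa$. Therefore $e$ is an axis. ∎

### C.2 Proof of Lemma 3.4

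On $5B$, each term $\|\theta-d_i\|-\|d_i\|$ lies in $[-5,5]$. So $\Phi$ has sensitivity at most $10/n$, and Step 2 is $\epsilon/3$-DP.

The function $\Phi$ is convex, being a partial minimum of a convex function. Some slice contains a global minimizer of $L$. Proposition A.2 with $m=1$ gives, for every $v$,

$$\mathbb E_t\big[\min\nolimits_{K_t}L\big]-\min L=O(1/(n\epsilon)).\tag{4}$$

The output lies in $5B$, so its excess loss is at most 9. By Proposition 2.4(1), failure of the finder contributes $O(1/(n\epsilon)+\rho(\nu))$. If the finder succeeds, every axis has $|f(e)|\ge1-d_\pm(v,e)>0$, so Lemma 3.2 applies to $K=K_t$. Condition on such a $v$ and on $t$.

Let $E_j\ge0$ be the solver's error in round $j$, relative to that round's domain. Put

$$a_j=6\cdot4^j\rho(\nu),\qquad b_j=\nu r_j/w_j=24A\,2^j\rho(\nu)/w_j.$$

Then $\mathbb EE_j^3\le b_j^3$ and $\rho(2^j\nu)\le a_j$.

The domain of round $J$ contains $\theta_K$, because $K$ has diameter at most 10. Suppose the domain of round $j\ge1$ contains $\theta_K$ and $E_j\le a_j$. Lemma 3.2 with $\tau=2^j\nu$ gives

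$$\|\theta_j-\theta_K\|\le\frac{2Aa_j}{2^j\nu}=r_{j-1},$$

so the next domain contains $\theta_K$ too.

Let $j^*$ be the largest $j\ge1$ with $E_j>a_j$, or $0$ if there is none. Then $L(\theta_{j^*})-L(\theta_K)=E_{j^*}$. Every domain contains its center, so $L(\theta_i)\le L(\theta_{i+1})+E_i$ for all $i$. Consequently,

$$L(\theta_0)-L(\theta_K)\le E_0+\sum_{j=1}^J\mathbf 1[E_j>a_j]\sum_{i\le j}E_i.$$

We have $\Pr[E_j>a_j]\le(b_j/a_j)^3$ and $\sum_{i\le j}b_i\le2b_j$. By Hölder's and Minkowski's inequalities, the expectation of the right side is at most

$$b_0+\sum_{j\ge1}\Big(\frac{b_j}{a_j}\Big)^2\,2b_j=O(\rho(\nu))\Big(1+\sum_{j\ge1}2^{-j}w_j^{-3}\Big)=O(\rho(\nu)).$$

Together with (4), this proves the lemma. ∎

### C.3 Proofs of Lemmas 3.5 and 4.1

**Collecting votes.** Both finders draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $[n]$ and set $u_j=u(\pi_1(j),\dots,\pi_k(j))$ for $j\in[n]$. For fixed permutations, replacing one point changes at most $k$ votes.

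If there is no axis, the finder's guarantee is vacuous. Otherwise fix an axis $e_0$, and call $u_j$ *good* if $d_\pm(u_j,e_0)\le\kappa$. Each tuple is uniform, and any two are within total variation $k/n$ of independent. So the fraction of good votes has mean at least $1-\kappa$ and variance at most $(k+1)/n$. By Chebyshev's inequality, it is at least $1-2\kappa$ except with probability $O(1/n)$. We condition on this event. Since all axes are within $2\kappa$ of $e_0$, it suffices to obtain $d_\pm(v,e_0)\le1/2$.

**Finder for Lemma 3.5.** The Mazur map $\Psi(u)_i=\operatorname{sign}(u_i)|u_i|^{q/2}$ is an odd bijection from the unit sphere of $\ell_q$ to that of $\ell_2$. On the sphere it satisfies

$$\|\Psi u-\Psi u'\|_2^2\le2\|u-u'\|_q^q,\qquad\|u-u'\|_q\le3\|\Psi u-\Psi u'\|_2.\tag{5}$$

The first inequality holds coordinatewise. For the second, write $y=\Psi u$ and $y'=\Psi u'$. The mean value theorem gives $|u_i-u_i'|\le2|y_i-y_i'|\max\{|y_i|,|y_i'|\}^{2/q-1}$, and Hölder's inequality then gives the constant $2\sqrt2$.

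The matrix $Q=\frac1n\sum_j\Psi(u_j)\Psi(u_j)^\top$ has Frobenius sensitivity at most $2k/n$. Following Dwork et al. (2014), add independent Gaussians of standard deviation $2k/(n\mu)$ to its entries, symmetrize, and take a top unit eigenvector $z$. Output $v=\Psi^{-1}(z)$. This is $\mu^2/2$-zCDP.

Let $y=\Psi(e_0)$. By (5), $\|Q-yy^\top\|_{op}\le2\sqrt{2\kappa}+2\kappa<0.003$. The noise has expected squared operator norm $O(p/(n\mu)^2)$, so its norm exceeds $0.003$ with probability $O(\nu^2)$. If it does not, comparing the quadratic form at $z$ and at $y$ gives $\langle z,y\rangle^2\ge0.988$. Then $\min_\pm\|z\pm y\|_2^2\le0.024$, and (5) gives $d_\pm(v,e_0)<1/2$.

**Solver for Lemma 3.5.** If $nw\mu<\sqrt p$, return $\theta_c$, whose error is at most $r$. Otherwise run $T=\lceil(nw\mu)^2/p\rceil$ steps of mirror descent on $K'$, starting at $\theta_c$, with step size $r/\sqrt T$. Use the mirror map $\|\theta-\theta_c\|_q^2/(2(q-1))$, which is 1-strongly convex for $\ell_q$ (Ball et al., 1994). Return the average iterate.

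At the iterate $\vartheta_s$, use $g_s+\xi_s$. Here $g_s$ is the average of subgradients of the individual losses, and $\xi_s\sim\mathcal N(0,\sigma^2I)$ with

$$\sigma=\frac{2p^{1/2-1/q^*}\sqrt T}{nw\mu}\le3p^{-1/q^*}.$$

Individual subgradients have $\ell_{q^*}$ norm at most 1, so $g_s$ has $\ell_2$-sensitivity at most $2p^{1/2-1/q^*}/n$. The solver is therefore $w^2\mu^2/2$-zCDP.

Let $\theta^\circ$ minimize $L$ on $K'$. By convexity and the regret bound of mirror descent (Beck and Teboulle, 2003), the error is at most

$$\frac r{2(q-1)\sqrt T}+\frac r{2T^{3/2}}\sum_s\|g_s+\xi_s\|_{q^*}^2+\frac1T\sum_s\langle\xi_s,\theta^\circ-\vartheta_s\rangle.$$

The bound on $\sigma$ gives $\mathbb E\|\xi_s\|_{q^*}^6=O_q(1)$. The last sum is a martingale with conditionally Gaussian increments of variance at most $36r^2$, because $\|\cdot\|_2\le\|\cdot\|_q$. So each of the three terms has $L^3$ norm $O_q(r/\sqrt T)=O_q(r\sqrt p/(nw\mu))$.

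**Finder for Lemma 4.1.** Let $S(z)=\#\{j:d_\pm(u_j,z)\le1/8\}$, which has sensitivity $k$. Sample $z\in2B$ with density proportional to $\exp(\epsilon S(z)/(6k))$, and output $v=z/\|z\|$. This is $\epsilon/3$-DP.

We have $S\ge0.9n$ on $e_0+B/10$, so comparing volumes gives

$$\Pr[S(z)\le n/2]\le20^p\exp(-n\epsilon/(15k)).$$

If $n\epsilon\ge90kp$, this is at most $\exp(-n\epsilon/(30k))=O(1/(n\epsilon))$. If not, $\nu=\Omega(1)$ and the guarantee is trivial. When $S(z)>n/2$, some good vote is counted, so $d_\pm(z,e_0)\le1/8+\kappa$. Normalizing $z$ at most doubles this distance.

**Solver for Lemma 4.1.** The set $K'$ is a convex body in a hyperplane, and $L(\theta)-L(\theta_c)$ has sensitivity $2r/n$ on it. Apply Proposition A.2 with $\beta=nw\epsilon/(12r)$. ∎

### C.4 Proofs of Theorems 3.6 and 4.2

With the subroutines of Lemma 3.5, Steps 1 and 3 are each $\mu^2/2$-zCDP, and hence $(\epsilon/3,\delta/2)$-DP. With those of Lemma 4.1, they are each $\epsilon/3$-DP. Step 2 is $\epsilon/3$-DP. None of these statements needs the data to be concentrated, so privacy follows by composition. Utility follows from Lemma 3.4 and Proposition 2.4. ∎

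### C.5 Proof of Lemma 3.7

Let $g$ be the largest integer with $g\le\min\{n,2/\epsilon\}$ and $g\equiv n\pmod2$. Then $g\ge\frac13\min\{n,2/\epsilon\}$. Fix a unit vector $u$. Let $\mathcal D_\pm$ consist of $(n\pm g)/2$ copies of $u$ and $(n\mp g)/2$ copies of $-u$.

The two losses sum to $\|\theta-u\|+\|\theta+u\|\ge2$, and each has minimum at most $1-g/n$. Let $O$ be the set of points with excess loss below $g/n$ on $\mathcal D_+$. Every point of $O$ has excess loss above $g/n$ on $\mathcal D_-$. Group privacy gives

$$\Pr\nolimits_+[O]\le e^2\Pr\nolimits_-[O]+e^2n\delta\le e^2\Pr\nolimits_-[O]+\tfrac12.$$

So either $\Pr_+[O^c]\ge1/4$ or $\Pr_-[O]\ge1/(4e^2)$. ∎

### C.6 Proof of Lemma 3.8

Put $g=\lceil c\Lambda/\epsilon\rceil$ and $h=\lceil N/g\rceil$. Then $g\epsilon\le2c\Lambda$ and $h\le\lceil\sqrt{m/\Lambda}\rceil\le2\sqrt{m/\Lambda}$. In particular, $h=1$ if $\delta=0$.

Draw $P$ uniformly from $[-1,1]^m$. Given $P$, draw $X_1,\dots,X_h\in\{\pm1\}^m$ independently from the product distribution with mean $P$. The dataset contains $g_i\le g$ copies of $X_i$, for fixed integers $g_i$ summing to $N$. Jensen's inequality gives $\mathbb E\|\bar\sigma\|_1\ge\mathbb E\|P\|_1=m/2$.

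Let $Z_i=\langle M,X_i-P\rangle$ and $F_j(P)=\mathbb E[M_j\mid P]$. Differentiating the product probabilities gives

$$\mathbb E\Big[M_j\sum_i(X_{ij}-P_j)\,\Big|\,P\Big]=(1-P_j^2)\,\partial_jF_j(P).$$

Integrating by parts and summing over $j$ gives $\sum_i\mathbb EZ_i=2\mathbb E\langle M,P\rangle$. Hence

$$\mathbb E\langle M,\bar\sigma\rangle=\sum_i\Big(\frac12+\frac{g_i}N\Big)\mathbb EZ_i.\tag{6}$$

Let $M'$ be the output when all copies of $X_i$ are replaced by a fresh draw. Given $P$, it is independent of $X_i$. Hoeffding's inequality gives $\Pr[\langle M',X_i-P\rangle>u]\le e^{-u^2/(2m)}$ for $u\ge0$. By group privacy,

$$\Pr[Z_i>u]\le e^{g\epsilon-u^2/(2m)}+g_ie^{g\epsilon}\delta.$$

Since $Z_i\le2m$, integrating this tail bound gives

$$\mathbb EZ_i\le\sqrt{2mg\epsilon}+\sqrt{\pi m/2}+2mg_ie^{g\epsilon}\delta.$$

The coefficients in (6) are at most $3/2$, and $Ne^{g\epsilon}\delta\le\delta^{1/4}\le e^{-1/(4c)}$. Therefore (6) is at most $m(10\sqrt c+3e^{-1/(4c)})\le m/300$. ∎

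### C.7 Proofs of Theorems 3.9 and 4.3

By Lemma 3.7, it remains to prove a lower bound of $\Omega(\min\{1,R_q(\eta)\})$. Let $m=\lfloor p/2\rfloor$, and take $c,\Lambda$ as in Lemma 3.8.

If $n<12$ or $\Lambda<4/c$, then $n$ or $p$ is bounded by a universal constant, since $\delta\le(4n)^{-2}$. Lemma 3.7 then suffices, because $\min\{1,R_q(\eta)\}\le\min\{1,p/(n\epsilon)\}$.

Otherwise, let $N$ be the largest integer with $N\le\min\{n/3,c\sqrt{m\Lambda}/\epsilon\}$ and $N\equiv n\pmod2$. Put

$$\lambda=N/n,\qquad t=\lambda/(1-\lambda)\le\tfrac12,\qquad V=R_q(2t)\le9R_q(\lambda).$$

Since $\lambda=\Omega(\min\{1,\eta\})$, it is enough to prove a lower bound of $\Omega(R_q(\lambda))$.

**The dataset.** Define unit vectors in $\ell_q^2$ by

$$a=2^{-1/q}(1,1),\ \ b=2^{-1/q}(1,-1)\quad\text{if }q\le2;\qquad a=(1,0),\ \ b=(0,1)\quad\text{if }q>2.$$

Their dual basis $a^*,b^*$ consists of unit functionals. By symmetry, $a^*+2tb^*$ and $a^*-2tb^*$ have the same norm $H$. Proposition 2.4 gives $H\le\min\{2,1+V\}$.

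For $\sigma\in\{\pm1\}^m$, define unit vectors in $\mathbb R^p$ by

$$x=m^{-1/q}(a,\dots,a),\qquad y_\sigma=m^{-1/q}(\sigma_1b,\dots,\sigma_mb),$$

appending a zero if $p$ is odd. The dataset has $(n-N)/2$ copies of each of $x$ and $-x$. It also has one point $y_\sigma$ for each row $\sigma$ of the random dataset in Lemma 3.8.

**Private outputs gain little.** Write the first $2m$ coordinates of any $\theta$ as $m^{-1/q}(\theta_1,\dots,\theta_m)$ with $\theta_j\in\mathbb R^2$, and let $z_j=b^*(\theta_j)$. The power mean inequality gives

$$\|\theta\pm x\|\ge\frac1m\sum_j\|\theta_j\pm a\|,\qquad\|\theta-y_\sigma\|\ge\frac1m\sum_j\|\theta_j-\sigma_jb\|\ge1-\frac1m\sum_j\sigma_jz_j.$$

Applying the functionals $a^*\pm2t\operatorname{sign}(z_j)b^*$ to $a\pm\theta_j$ gives

$$\tfrac12\big(\|a+\theta_j\|+\|a-\theta_j\|\big)\ge\frac{1+2t|z_j|}H\ge1-V+t|z_j|.$$

The left side is also at least 1. Let $M_j$ be $tz_j/V$ clipped to $[-1,1]$, so that $|tz_j-VM_j|=(t|z_j|-V)_+$. Since $|\bar\sigma_j|\le1$,

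$$L(\theta)-1\ge\frac{1-\lambda}m\sum_j\big[(t|z_j|-V)_+-t\bar\sigma_jz_j\big]\ge-\frac{(1-\lambda)V}m\langle M,\bar\sigma\rangle.$$

When $\theta=\theta^{priv}$, the vector $M$ is an $(\epsilon,\delta)$-DP function of the rows. Lemma 3.8 therefore gives

$$\mathbb EL(\theta^{priv})\ge1-V/300\ge1-0.03\,R_q(\lambda).\tag{7}$$

**The optimum gains more.** First let $q\le2$. Take $\theta=sy_{\operatorname{sign}(\bar\sigma)}$ with $s\in[0,1]$, where $\operatorname{sign}(0)=1$. We use $(1+u)^q\le1+qu+(q-1)u^2$ for $|u|\le1$, and $u^{1/q}\le1+(u-1)/q$ for $u\ge0$. Applied to each data point, they give

$$L(\theta)\le1+(q-1)s^2-\lambda s\|\bar\sigma\|_1/m.$$

Choose $s=\min\{1,\lambda/(4(q-1))\}$. Since $\mathbb E\|\bar\sigma\|_1\ge m/2$,

$$\mathbb E\min L\le1-\lambda s/4\le1-R_q(\lambda)/16.$$

Now let $q>2$ and $\delta=0$. All rows equal one vector $\sigma$. Take $\theta=sy_\sigma$ with $s=\lambda^{1/(q-1)}$. Then

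$$L(\theta)=(1-\lambda)(1+s^q)^{1/q}+\lambda(1-s)\le1+s^q/q-\lambda s\le1-R_q(\lambda)/2.$$

For $q=\infty$, the choice $s=1$ gives $L(\theta)=1-\lambda$.

In every case, comparison with (7) shows that the expected excess loss on the random dataset is at least $R_q(\lambda)/32$. Some fixed dataset attains at least this value. ∎

### C.8 Proof of Corollary 3.10

Let $\theta^\star$ be the geometric median. We use the localization theorem of Haghifam et al. (2024, Section 2.2). If $n\ge C\sqrt p\log(R/(r\beta))/\mu$, it provides a $\mu^2/2$-zCDP algorithm that returns $\hat\theta$ and $\hat\Delta$ such that, with probability at least $1-2\beta$:

- $\|\hat\theta-\theta^\star\|_2\le25\hat\Delta$;
- at least $3n/4$ points lie within $4\hat\Delta$ of $\theta^\star$;
- $\hat\Delta\le\max\{r,4\Delta_{0.8}\}$, where $\Delta_{0.8}$ is the least radius around $\theta^\star$ containing $0.8n$ points.

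Run it with $\mu$ as in Lemma 3.5 and $\beta=\alpha r/(8R)$. Our hypothesis on $n$ suffices, because $\log(1/\alpha)=O(\alpha^{-1/2})$.

Translate by $-\hat\theta$, divide by $29\hat\Delta$, and apply Theorem 3.6 with parameters $(\epsilon/2,\delta/2)$. Undo the scaling and project onto the known ball of radius $R$, which cannot increase the loss. If localization reports failure, return the center of that ball.

On the good event the rescaled data are concentrated, and Markov's inequality gives $\hat\Delta\le r+20\min L$. The conditional expected excess loss is thus

$$O\Big((r+\min L)\Big(\frac1{n\epsilon}+\frac{p\log(1/\delta)}{n^2\epsilon^2}\Big)\Big)\le\frac\alpha2(r+\min L).$$

The bad event contributes at most $2\beta\cdot2R=\alpha r/2$. This proves the upper bound.

Conversely, $\min L\le R$ and $r\le R$, so the guarantee implies expected excess loss at most $2\alpha R$. Theorem 3.9, scaled by $R$, gives $\alpha=\Omega(\min\{1,1/(n\epsilon)+\eta^2\})$. For small $\alpha$, this is the stated lower bound on $n$. ∎
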